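# Short Proofs of Two Uncomputability Theorems on Zero-Error Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Boche, Böck, Speidel, and Fitzek model two classes of data by the supports of computable smooth functions on a cube $[0,b]^N$, with $b>0$ rational. Their central theorem says that the distances between two such non-empty supports are exactly the numbers in $[0,b\sqrt N)$ that are infima of computable rational sequences. We give a short, self-contained proof for every dimension and every order of smoothness. It rests on one explicit series, which turns a computable list of open cuboids into a computable smooth function that is positive exactly on their union. With one diagonal argument, the same series also yields their theorem that no algorithm finds separating hyperplanes from programs for the two functions. This holds even if the supports are promised to be linearly separable and at least $b/5$ apart.**

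## I. Introduction

An automated decision can be certified only if the quantities in the certificate can be computed. For a support-vector machine, these are a hyperplane between two classes and the gap between the classes, which limits the tolerable noise. Boche, Böck, Speidel, and Fitzek [1] studied both in a very favorable setting, where the learner receives programs for two smooth functions whose supports are the classes.

Their central result, [1, Theorem 1], determines all possible values of the gap, among which are uncomputable numbers. The result behind their title, [1, Theorem 5], says that a separating hyperplane cannot be computed from the programs. We prove both in full. The three further theorems of [1], on bounds for the gap and on finding points of a support, are not treated here.

The article [1] omits detailed proofs. It obtains its Theorem 1 by substantially generalizing methods developed for the bandwidth of signals [2]. It obtains its Theorem 5 from a discontinuity along convex combinations and a reduction from the halting problem, as in [2], [3]. Later work examines the computability of classification in deep learning [4], but we know of no published complete proof of either theorem. Our comparison is therefore with the routes indicated in [1].

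The simplification is to handle all of the analysis at once, using a series of bump functions whose factors are translated but never rescaled. Their derivatives are then bounded independently of the size of the bumps, so the fixed weights $2^{-n}$ work for all orders of smoothness. The bumps may overlap, repeat, or vanish. What remains of the first theorem is the distance between two cubes, and what remains of the second is a diagonal argument on three slabs. No result of [1]–[3] is used.

The ingredients are classical. Prescribing the zero set of a smooth function is an idea that goes back to Whitney [5], and Myhill [6] encoded an enumerable set in a sum of small bumps. Zero sets of computable functions, and the link between enumerable sets and distances approximable from above, are treated by Brattka and Weihrauch [7]. The diagonal argument is the one behind Kleene's recursively inseparable sets [8]. Related obstructions to the Hahn–Banach theorem appear in [9]. Our contribution is to reduce the two theorems to these ideas and to prove everything that is needed directly.

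Section II states the problem. Sections III and IV introduce the series and show that it is smooth and computable. Sections V and VI prove the two theorems, and Section VII concludes.

## II. Problem Formulation and Outline

Fix an integer $N\ge1$ and a rational $b>0$. The data space is $\mathcal D=[0,b]^N$, and the classes are non-empty sets $\mathcal D_0,\mathcal D_1\subseteq\mathcal D$.

**Definition 1.** *A pair $(v,w)\in\mathbb R^N\times\mathbb R$ describes a* separating hyperplane *if $\langle x,v\rangle<w$ on $\mathcal D_0$ and $\langle x,v\rangle>w$ on $\mathcal D_1$.*

**Definition 2.** *The* optimum distance *of the classes is*
$$d_{\inf}(\mathcal D_0,\mathcal D_1):=\inf\{\|x-y\|_2:x\in\mathcal D_0,\ y\in\mathcal D_1\}.$$

A continuous function $f:\mathcal D\to\mathbb R$ determines the sets
$$\mathcal P(f):=\{x\in\mathcal D:f(x)>0\},\qquad \mathcal M_+(f):=\overline{\mathcal P(f)}.$$
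For $f\ge0$, the latter is the support of $f$. As in [1], the classes are $\mathcal D_j=\mathcal M_+(f_j)$. Taking closures does not change distances, so
$$d(f_0,f_1):=d_{\inf}\big(\mathcal M_+(f_0),\mathcal M_+(f_1)\big)=d_{\inf}\big(\mathcal P(f_0),\mathcal P(f_1)\big).$$
This is a real number only if both classes are non-empty, an assumption that is implicit in [1, Theorem 1].

In both constructions below, we first choose the sets $\mathcal P(f_j)$ as unions of cuboids. The next two sections supply the functions.

## III. Preliminaries: Smooth Functions

For $K\in\mathbb N=\{0,1,\dots\}$, let $\mathcal C_N^K(b)$ consist of the functions on $\mathcal D$ whose partial derivatives of orders $0,\dots,K$ exist, are continuous, and vanish on the boundary of $\mathcal D$. Let $\mathcal C_N^\infty(b)$ be the intersection of these spaces. For $f$ in any of them, $\mathcal P(f)$ is an open subset of $(0,b)^N$.

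We use the standard smooth function
$$\psi(t):=\begin{cases}e^{-1/t},&t>0,\\0,&t\le0.\end{cases}$$
Each derivative of $\psi$ is bounded on $\mathbb R$, since for $t>0$ it is a polynomial in $1/t$ times $e^{-1/t}$. In particular, $0\le\psi\le1$ and $0\le\psi'\le4e^{-2}<1$.

Given points $p_n,q_n\in\mathcal D$ for $n\ge1$, consider the open cuboids
$$B_n:=\{x:p_{n,i}<x_i<q_{n,i}\text{ for }i=1,\dots,N\},$$
which may be empty, and put
$$f(x):=\sum_{n=1}^\infty2^{-n}\prod_{i=1}^N\psi(x_i-p_{n,i})\,\psi(q_{n,i}-x_i).\tag{1}$$

**Lemma 1.** *The function* (1) *is non-negative, belongs to $\mathcal C_N^\infty(b)$, and satisfies $\mathcal P(f)=\bigcup_nB_n$.*

*Proof.* Regard (1) as a series on $\mathbb R^N$. The $n$th product is positive on $B_n$ and zero elsewhere, which gives the first and last claims. By the product rule, any fixed partial derivative of this product is bounded independently of $n$. Hence the series and all its termwise derivatives converge uniformly, and $f$ is smooth on $\mathbb R^N$. Since $f$ vanishes outside $\mathcal D$, continuity forces $f$ and all its derivatives to vanish on the boundary of $\mathcal D$. ∎

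## IV. Preliminaries: Computability Theory

A real number is *computable* if a program approximates it by rationals to any requested accuracy. A sequence of reals or vectors is computable if one program does this for all entries, given the index. For a *computable sequence of rationals*, the program returns the entries exactly. Following [10], $\Pi_1$ denotes the set of real numbers that are infima of computable sequences of rationals.

By a *rational cuboid*, we mean a closed axis-parallel cuboid in $\mathcal D$ with rational corners and positive volume.

**Definition 3.** *A* code *for $f$ is a program that assigns to each rational cuboid $Q$ a closed interval $I_f(Q)\supseteq f(Q)$ with rational endpoints, such that the length of $I_f(Q_n)$ tends to zero whenever $Q_1\supseteq Q_2\supseteq\cdots$ shrink to a point. The functions in $\mathcal C_N^K(b)$ that have a code form the set $\mathcal C_{\mathrm c,N}^K(b)$.*

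This is the usual notion of computability by interval enclosures, as intended in [1, Definition 5]. The printed version there has the inclusions reversed and lets volumes rather than diameters tend to zero. The first slip would make the convergence condition void. The second alone would admit only $f=0$ when $N\ge2$.

**Lemma 2.** *If the sequences $(p_n)$ and $(q_n)$ are computable, then the function* (1) *has a code, which can be computed from programs for these sequences.*

*Proof.* Each first-order partial derivative of a product in (1) is a difference of two numbers in $[0,1]$. Thus $|\partial f/\partial x_i|\le1$ for all $i$. Given a rational cuboid $Q$, let $c$ be its center and $\delta$ the sum of its $N$ side lengths. Then $|f(x)-f(c)|\le\delta$ on $Q$.

The tail of (1) after $m$ terms is at most $2^{-m}$. Each term can be evaluated at $c$ to any accuracy, because $\psi$ is $1$-Lipschitz and can be approximated at rational arguments. We can therefore compute a rational $y$ with $|y-f(c)|\le\delta$ and return $I_f(Q):=[y-2\delta,y+2\delta]$. ∎

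## V. The Optimum Distance Is $\Pi_1$-Complete

A point of each class can be discovered in finite time, and every such pair of points bounds the optimum distance from above. The main theorem says that, apart from the size of the cube, approximability from above is the only restriction on this distance.

**Theorem 1** ([1, Theorem 1]). *Let $N\ge1$, let $K\in\mathbb N\cup\{\infty\}$, and let $b>0$ be rational. As $f_0,f_1$ range over the functions in $\mathcal C_{\mathrm c,N}^K(b)$ with $\mathcal M_+(f_0),\mathcal M_+(f_1)\ne\emptyset$, the values of $d(f_0,f_1)$ form exactly the set*
$$\{z\in\Pi_1:0\le z<b\sqrt N\}.$$
*Each value $z$ is attained by non-negative functions in $\mathcal C_{\mathrm c,N}^\infty(b)$ whose supports are cubes, and these cubes are disjoint if $z>0$.*

*Proof. Every distance belongs to the set.* For $j=0,1$, enumerate the centers $c_{j,1},c_{j,2},\dots$ of the rational cuboids $Q$ with $\min I_{f_j}(Q)>0$. These centers lie in $\mathcal P(f_j)$. They are also dense in it: if rational cuboids shrink to $x\in\mathcal P(f_j)$, their intervals shrink to $f_j(x)>0$, so all but finitely many of these cuboids are listed.

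Consequently, $d(f_0,f_1)$ is the infimum of the rationals $r>0$ such that
$$r^2>\|c_{0,m}-c_{1,n}\|_2^2\quad\text{for some }m,n.$$
Both sides are rational, so these $r$ can be enumerated. Hence $d(f_0,f_1)\in\Pi_1$. Moreover, $d(f_0,f_1)<b\sqrt N$, since $\mathcal P(f_0)$ and $\mathcal P(f_1)$ are non-empty subsets of $(0,b)^N$.

*Every element of the set is a distance.* Let $z=\inf_{n\ge1}r_n\in[0,b\sqrt N)$ for a computable sequence $(r_n)$ of rationals. The computable sequence
$$a_n:=\max\Big\{0,\ \frac b2-\frac{r_n}{2\sqrt N}\Big\}\quad\text{has supremum}\quad a:=\frac b2-\frac z{2\sqrt N}\in\Big(0,\frac b2\Big].$$
Apply Lemmas 1 and 2 once to the cubes $(0,a_n)^N$ and once to the cubes $(b-a_n,b)^N$. This gives non-negative $f_0,f_1\in\mathcal C_{\mathrm c,N}^\infty(b)\subseteq\mathcal C_{\mathrm c,N}^K(b)$ with
$$\mathcal P(f_0)=(0,a)^N,\qquad\mathcal P(f_1)=(b-a,b)^N.$$
The gap between these cubes is $b-2a\ge0$ in each coordinate. Therefore $d(f_0,f_1)=\sqrt N\,(b-2a)=z$, and the closed cubes are disjoint if $z>0$. ∎

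Specker [11] constructed a bounded monotone computable sequence of rationals with an uncomputable limit. Its images under rational affine maps show that every non-empty open interval contains an uncomputable element of $\Pi_1$. Theorem 1 thus yields two disjoint classes whose distance is uncomputable.

In our examples with $z>0$, the fixed hyperplane $x_1+\dots+x_N=Nb/2$ separates the classes and has distance $z/2$ from each. An optimal classifier can therefore be known exactly while its margin is uncomputable.

## VI. Uncomputability of Separating Hyperplanes

We now turn to finding a classifier. Disjoint supports need not admit a separating hyperplane, so we ask an algorithm to succeed only on inputs that do. The algorithm receives codes for $f_0,f_1$ and must return programs for the real parameters $(v,w)$. It may return different hyperplanes for different codes of the same functions.

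**Theorem 2.** *Let $N\ge1$ and let $b>0$ be rational. No algorithm returns a separating hyperplane for $\mathcal M_+(f_0)$ and $\mathcal M_+(f_1)$ on all codes of non-negative $f_0,f_1\in\mathcal C_{\mathrm c,N}^\infty(b)$ whose supports are non-empty, admit a separating hyperplane, and have distance at least $b/5$.*

This implies [1, Theorem 5] for every $K$, since a Turing computable mapping of the kind considered there would provide such an algorithm.

*Proof.* Let $A_0$, $A$, and $A_1$ be the slabs in $(0,b)^N$ on which $x_1$ lies in $(0,b/5)$, $(2b/5,3b/5)$, and $(4b/5,b)$, respectively. Write $\varphi_e$ for the partial function on $\mathbb N$ computed by the $e$th Turing machine.

Given $e\in\mathbb N$ and $j\in\{0,1\}$, define a list of cuboids as follows. Put $B_1:=A_j$. For $n\ge2$, put $B_n:=A$ if machine $e$ on input $e$ halts within $n$ steps with output $j$, and $B_n:=A_j$ otherwise. By Lemmas 1 and 2, we can compute from $e$ and $j$ a code for a non-negative $f_{e,j}\in\mathcal C_{\mathrm c,N}^\infty(b)$ with
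$$\mathcal P(f_{e,j})=\begin{cases}A_j\cup A,&\text{if }\varphi_e(e)=j,\\A_j,&\text{otherwise.}\end{cases}\tag{2}$$
At most one class receives the middle slab. Hence the supports of $f_{e,0}$ and $f_{e,1}$ have distance at least $b/5$, and one of the hyperplanes $x_1=3b/10$ and $x_1=7b/10$ separates them.

Suppose that the algorithm exists. Given $e$, run it on these two codes to obtain $(v,w)$. Both classes are non-empty, so $v\ne0$, and some rational point $p\in A$ satisfies $\langle p,v\rangle\ne w$. By approximating $\langle p,v\rangle-w$ for all rational $p\in A$ in parallel, we find such a point together with the sign of this number. Output the label that the hyperplane does *not* give to $p$:
$$g(e):=\begin{cases}0,&\text{if }\langle p,v\rangle>w,\\1,&\text{if }\langle p,v\rangle<w.\end{cases}$$
The function $g$ is total and computable, so $g=\varphi_e$ for some $e$. For this $e$, equation (2) places $p$ in class $g(e)$, while the hyperplane gives it the other label. This is a contradiction. ∎

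Knowing in advance that the classes are well separated therefore does not remove the obstruction. The algorithm must commit to a label for some point of the middle slab in finite time, and the slab can afterwards turn out to belong to the other class.

## VII. Conclusion and Additional Remarks

Both theorems follow from the series (1), by which every computably listed union of open cuboids in $\mathcal D$ is the positivity set of a computable smooth function. Two growing cubes realize every admissible distance, and three slabs defeat every algorithm for separating hyperplanes.

The series also shows why smoothness does not help the learner. A cuboid listed at step $n$ changes the function by at most $2^{-n}$, and any fixed derivative by at most a constant times $2^{-n}$. Yet the whole cuboid joins the class, and a zero-error classifier must label all of it correctly.
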